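# Coresets for $k$-Median and $k$-Means Clustering by Greedy Pairing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Chen's coreset theorems for $k$-median and $k$-means clustering in metric and Euclidean spaces. The construction pairs points greedily, tosses a fair coin to move weight inside each cheap pair, and repeats. Neither the algorithm nor its analysis uses an optimal or approximate clustering. For $n$ weighted points and failure probability $\lambda$, we obtain a coreset of size $O(\varepsilon^{-2}(k\log n+\log(1/\lambda)))$ in $O(nk)$ time in a metric space, and one of size $O(\varepsilon^{-2}(dk\log n+\log(1/\lambda)))$ in $O(ndk)$ time in $\mathbb{R}^d$. These bounds imply Chen's. The only results quoted in the proof are Hoeffding's inequality and linear-time selection.

**Key words.** $k$-median clustering, $k$-means clustering, coreset, greedy matching, discrepancy

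**AMS subject classifications.** 68W20, 68W25, 68Q25

## 1. Introduction

In *$k$-median clustering*, a set of $k$ centers is charged the distance from each input point to its closest center. In *$k$-means clustering* it is charged the squared distances. We write *$k$-clustering* for either problem. A *coreset* is a reweighted subset of the input on which every set of centers has its true cost, up to a factor of $1\pm\varepsilon$.

The coresets of Har-Peled and Mazumdar [10] have size exponential in the dimension. Chen [4] obtained polynomial dependence on the dimension, together with the first coresets for general metrics. He computes a bicriteria approximation, cuts its clusters into rings, and samples from each ring. In $\mathbb{R}^d$, his analysis moves nearby centers to an exponential grid and treats distant centers separately.

Langberg and Schulman [15] and Feldman and Langberg [7] replaced the rings by sensitivity sampling, which became the standard proof; see also [2]. Cohen-Addad, Saulpic, and Schwiegelshohn [6] reached size $k\varepsilon^{-2}\log n$ in $n$-point metrics for both objectives, up to factors polylogarithmic in $1/\varepsilon$. A matching lower bound appears in [5]. Recently, Hu et al. [12] and Prabhu, Schwiegelshohn, and Shyam [18] found a cleaner route to bounds linear in $k$. From each cluster of an approximate solution, they sample two-point summaries that preserve the weight and the cost of the cluster.

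Sensitivity sampling and two-point sampling give the simplest earlier proofs that we know. Both begin with two stages. The first computes a provably good clustering, by an algorithm that needs its own analysis and that must run in $O(nk)$ time to match Chen's theorem. The second derives a sampling distribution from that clustering and relates its cost to the cost of an arbitrary center set. A tail bound and a union bound then finish the proof.

**Our results.** We replace both stages by a greedy matching and a one-paragraph counting argument (Claim 3.2). In exchange, we sum a geometric series over the rounds of the algorithm. The same proof covers both objectives and weighted inputs. The Euclidean case adds only a count of the cells of a hyperplane arrangement, and it makes no distinction between near and far centers.

The table compares our bounds with the main results of [4], namely Theorems 3.6, 4.10, 5.5, and 5.14 there. As usual, logarithms inside $O(\cdot)$ are taken to be at least $1$.

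| | Chen [4] | Theorems 3.4 and 4.3 |
|---|---|---|
| Metric, size | $O\big(\frac{k\log n}{\varepsilon^2}(k\log n+\log\frac1\lambda)\big)$ | $O\big(\frac1{\varepsilon^2}(k\log n+\log\frac1\lambda)\big)$ |
| Metric, time | $O(nk\log\frac1\lambda)$ | $O(nk)$ |
| $\mathbb{R}^d$, size | $O\big(\frac{k\log n}{\varepsilon^2}(dk\log\frac1\varepsilon+k\log k+k\log\log n+\log\frac1\lambda)\big)$ | $O\big(\frac1{\varepsilon^2}(dk\log n+\log\frac1\lambda)\big)$ |
| $\mathbb{R}^d$, time | $O(ndk\log\frac1\lambda)$ | $O(ndk)$ |

For Euclidean $k$-means, Chen has $\log(d/\varepsilon)$ in place of $\log(1/\varepsilon)$. For weighted inputs his bounds grow with the total weight, while ours do not change. Like his, our construction preserves the total weight and keeps integer weights integral. Our size bounds were already known up to logarithmic factors [6, 7], so the contribution is the construction and its proof.

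Several ingredients are borrowed:

- Shrinking a set by randomly coloring a matching is a classical technique in discrepancy theory [16]. Phillips [17] applied it to kernel densities using matchings of short length, and his method is the closest to ours. Discrepancy also yields coresets for other function classes [14] and for clustering with one center [13].
- Random transfers between neighbors appear in the local pivotal method of survey sampling [9].
- Negating all signs so that many weights vanish is a device used in graph sparsification [19].
- Claim 3.2 is an averaged form of the pigeonhole argument of Gonzalez [8].
- The lifting in Claim 4.1 is the standard way to bound the complexity of Euclidean balls; compare [7].

The step that we believe to be new is that a greedy matching inside *arbitrary* blocks of $O(k)$ points has many pairs that are cheap relative to *every* set of $k$ centers.

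Section 2 fixes notation. Section 3 treats metric spaces and section 4 treats $\mathbb{R}^d$. Section 5 contains closing remarks.

## 2. Problem definition

Let $P$ be a set of $n\ge2$ points in a metric space $(X,\mathbf d)$, with positive weights. In the *metric case*, $X=P$ and a distance is evaluated in constant time. In the *Euclidean case*, $X=\mathbb{R}^d$ and a distance is evaluated in $O(d)$ time. Throughout, $0<\varepsilon,\lambda<1$.

A *center set* is a nonempty set $C\subseteq X$ with $|C|\le k$. Each point is *served* by its closest center, with ties broken arbitrarily. Let $z=1$ for $k$-median and $z=2$ for $k$-means, and put
$$D(p,q)=\mathbf d(p,q)^z,\qquad D(C,p)=\min_{c\in C}D(c,p).$$

**Definition 2.1.** For a set $Q\subseteq X$ with weights $\mathbf w$, let $\tau(C,p)=\mathbf w(p)D(C,p)$ and $\tau(C,Q)=\sum_{p\in Q}\tau(C,p)$. A subset $\mathcal S\subseteq Q$, with its own weights, is a *$(k,\varepsilon)$-coreset* of $Q$ if every center set $C\subseteq X$ satisfies
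$$|\tau(C,\mathcal S)-\tau(C,Q)|\le\varepsilon\,\tau(C,Q).$$

We use the triangle inequality in two forms:
$$D(p,q)\le 2\big(D(c,p)+D(c,q)\big),\tag{1}$$
$$\big(D(C,p)-D(C,q)\big)^2\le 2D(p,q)\big(D(C,p)+D(C,q)\big).\tag{2}$$
The first is immediate for $z=1$, and follows from $(a+b)^2\le2(a^2+b^2)$ for $z=2$. For the second, let $a$ and $b$ be the distances from $p$ and $q$ to $C$, so that $|a-b|\le\mathbf d(p,q)$. Then $(a-b)^2\le\mathbf d(p,q)(a+b)$ and $(a^2-b^2)^2\le2\,\mathbf d(p,q)^2(a^2+b^2)$.

We also use Hoeffding's inequality [11]. If $x_1,\dots,x_t$ are real numbers, $\sigma_1,\dots,\sigma_t\in\{-1,1\}$ are independent and uniform, and $L>0$, then
$$\Pr\Big[\,\Big|\sum_i\sigma_ix_i\Big|>\Big(2L\sum_ix_i^2\Big)^{1/2}\Big]\le2e^{-L}.\tag{3}$$

## 3. Coreset for metric $k$-clustering

### 3.1. The coreset construction

Put
$$K=n^k,\qquad L=\ln(2nK/\lambda),\qquad s=\big\lceil(1440/\varepsilon)^2L\big\rceil.\tag{4}$$
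Note that $L\ge1$ and $s\ge6k$. We make no attempt to optimize constants.

Starting from $P$, the algorithm repeats the round described below as long as more than $s$ points remain. It returns the final set $\mathcal S$. A round turns a set $Q$ of $N>s$ points, with weights $\mathbf w$, into a smaller weighted set $Q'$.

#### 3.1.1. Step 1: Pairing

Define the *price* of a pair of points as
$$\pi(p,q)=\min\big(\mathbf w(p),\mathbf w(q)\big)\,D(p,q).$$
Take any $\lfloor N/(6k)\rfloor$ disjoint *blocks* of $6k$ points of $Q$, and let $t=k\lfloor N/(6k)\rfloor\ge N/12$. While a block has unpaired points, let any one of them *choose* as its partner the other unpaired point of the block that gives the lowest price.

This produces $3t$ pairs. Select the $t$ cheapest and call them $(p_1,q_1),\dots,(p_t,q_t)$.

#### 3.1.2. Step 2: Moving weight

Let $u_i=\min(\mathbf w(p_i),\mathbf w(q_i))$, and draw independent uniform signs $\sigma_1,\dots,\sigma_t$. Form $Q^\sigma$ from $Q$ by giving $p_i$ and $q_i$ the new weights
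$$\mathbf w(p_i)+\sigma_iu_i\qquad\text{and}\qquad\mathbf w(q_i)-\sigma_iu_i,$$
for $i=1,\dots,t$, and deleting the points of weight zero. Points outside the selected pairs keep their weights. Let $Q'$ be whichever of $Q^\sigma$ and $Q^{-\sigma}$ has fewer points, breaking a tie arbitrarily.

### 3.2. Proof of correctness

The first three statements concern a single round with a fixed input $Q$.

**Observation 3.1.** *A round takes $O(Nk)$ time, and $|Q'|\le\frac{23}{24}N$. It preserves the total weight and keeps integer weights integral.*

*Proof.* Pairing a block takes $O(k^2)$ time, and the $t$ cheapest pairs are found in $O(N)$ time by selection [1]. Each selected pair loses a point in at least one of $Q^\sigma$ and $Q^{-\sigma}$, so $|Q'|\le N-t/2\le\frac{23}{24}N$. The statements about weights are clear from Step 2. □

**Claim 3.2.** *Let $C$ be any center set, and let $T=\tau(C,Q)$. Every selected pair has price at most $4T/t$.*

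*Proof.* Call a point $p$ *good* if $\tau(C,p)\le T/t$. At most $t$ points are not good. By (1), two good points served by the same center have price at most $4T/t$. Hence a point that chooses a partner at a higher price is either not good, or is the last unpaired good point that its center serves in its block. The latter happens at most $k$ times per block, and so at most $t$ times in all. Thus at most $2t$ of the $3t$ pairs have price above $4T/t$, and the $t$ cheapest do not. □

**Lemma 3.3.** *For a fixed center set $C$ and any $L>0$, with probability at least $1-2e^{-L}$,*
$$|\tau(C,Q')-\tau(C,Q)|\le14\sqrt{L/N}\;\tau(C,Q).$$

*Proof.* Let $T=\tau(C,Q)$ and $x_i=u_i\big(D(C,p_i)-D(C,q_i)\big)$. These numbers do not depend on $\sigma$. Whether $Q'$ is $Q^\sigma$ or $Q^{-\sigma}$, we have $|\tau(C,Q')-T|=|\sum_i\sigma_ix_i|$. By (2), Claim 3.2, and the disjointness of the pairs,
$$\sum_ix_i^2\le\sum_i2\,\pi(p_i,q_i)\big(\tau(C,p_i)+\tau(C,q_i)\big)\le\frac{8T^2}{t}\le\frac{96\,T^2}{N}.$$
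Now apply (3), noting that $\sqrt{192}<14$. □

**Theorem 3.4.** *Let $P$ be a weighted set of $n$ points in a metric space. For either $k$-median or $k$-means clustering, the algorithm returns in $O(nk)$ time a weighted set $\mathcal S\subseteq P$ of size*
$$O\big(\varepsilon^{-2}(k\log n+\log(1/\lambda))\big),$$
*which is a $(k,\varepsilon)$-coreset of $P$ with probability at least $1-\lambda$. The set $\mathcal S$ has the same total weight as $P$, and has integer weights if $P$ does.*

*Proof.* The size is at most $s$. The running time and the statements about weights follow from Observation 3.1, since the number of points decreases geometrically.

Let round $j$ start with $N_j$ points, and put $\eta_j=15\sqrt{L/N_j}$. There are at most $K$ center sets, and $2Ke^{-L}=\lambda/n$. Lemma 3.3 and a union bound therefore give the following.

> $(*)$ Conditioned on the earlier rounds, the output of round $j$ is a $(k,\eta_j)$-coreset of its input with probability at least $1-\lambda/n$.

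There are fewer than $n$ rounds, so all of them succeed with probability at least $1-\lambda$. The last round starts with more than $s$ points, and $N_{j}\ge\frac{24}{23}N_{j+1}$. Hence
$$\sum_j\eta_j\le15\sqrt{L/s}\,\sum_{i\ge0}\Big(\frac{23}{24}\Big)^{i/2}\le720\sqrt{L/s}\le\frac\varepsilon2.$$
When all rounds succeed, the cost of each center set is multiplied overall by a factor that lies between $\prod_j(1-\eta_j)\ge1-\varepsilon/2$ and $\prod_j(1+\eta_j)\le e^{\varepsilon/2}\le1+\varepsilon$. □

## 4. Coreset for Euclidean $k$-clustering

### 4.1. The coreset construction

Run the algorithm of section 3.1, with $K=n^{4k(d+2)}$ in (4).

### 4.2. Proof of correctness

The finiteness of $X$ was used only in the union bound leading to $(*)$. We now take that union bound over classes of center sets that distribute their cost among the points in almost the same way.

Fix the input $Q$ of a round. It has $N>k$ distinct points, so $\tau(C,Q)>0$ for every center set $C$. Let
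$$v_C(p)=\tau(C,p)/\tau(C,Q)\in[0,1]$$
be the share of the cost paid by $p$. The *profile* of $C$ is the integer vector $\big(\lfloor N^2v_C(p)\rfloor\big)_{p\in Q}$.

Recall that $H$ hyperplanes cut $\mathbb{R}^m$ into at most $(H+1)^m$ open cells. Indeed, the last hyperplane adds at most one cell for each piece into which the others cut it, so induction bounds the count by $H^m+H^{m-1}\le(H+1)^m$.

**Claim 4.1.** *There are at most $N^{4k(d+2)}$ profiles.*

*Proof.* For $p\in Q$ and $j=1,\dots,N^2$, define an affine function of $(x,y,r)\in\mathbb{R}^d\times\mathbb{R}\times\mathbb{R}$ by
$$h_{p,j}(x,y,r)=y-2\langle p,x\rangle+\|p\|^2-\Big(\frac{j}{N^2\,\mathbf w(p)}\Big)^{2/z}r.$$
These $N^3$ functions depend only on $Q$. Given $C$, lift each $c\in C$ to the point $\hat c=\big(c,\|c\|^2,\tau(C,Q)^{2/z}\big)$. Expanding $\|c-p\|^2$ shows that
$$v_C(p)\ge j/N^2\iff h_{p,j}(\hat c)\ge0\ \text{ for all }c\in C.$$
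So the profile is determined once we know which functions are nonnegative at each $\hat c$.

A slight increase in the coordinate $y$ does not change this information, and it moves $\hat c$ into an open cell of the hyperplanes $h_{p,j}=0$. The profile is therefore determined by a list of $k$ cells, with repetitions if $|C|<k$. There are at most $(N^3+1)^{d+2}\le N^{4(d+2)}$ cells. □

**Lemma 4.2.** *For any $L\ge1$, the set $Q'$ is a $(k,15\sqrt{L/N})$-coreset of $Q$ with probability at least $1-2N^{4k(d+2)}e^{-L}$.*

*Proof.* Let $\mathbf w'$ be the weights of $Q'$, extended by zero to $Q$. The relative error of a center set $C$ is
$$\operatorname{err}(C)=\frac{\tau(C,Q')-\tau(C,Q)}{\tau(C,Q)}=\sum_{p\in Q}\frac{\mathbf w'(p)-\mathbf w(p)}{\mathbf w(p)}\,v_C(p).$$
By Step 2, $|\mathbf w'(p)-\mathbf w(p)|\le\mathbf w(p)$. Hence the errors of two center sets with the same profile differ by at most $N\cdot N^{-2}\le\sqrt{L/N}$.

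Before the signs are drawn, fix one center set for each profile. By Lemma 3.3 and Claim 4.1, with the stated probability all of these satisfy $|\operatorname{err}(C)|\le14\sqrt{L/N}$. Every center set then satisfies $|\operatorname{err}(C)|\le15\sqrt{L/N}$. □

**Theorem 4.3.** *Let $P$ be a weighted set of $n$ points in $\mathbb{R}^d$. For either $k$-median or $k$-means clustering, with centers anywhere in $\mathbb{R}^d$, the algorithm returns in $O(ndk)$ time a weighted set $\mathcal S\subseteq P$ of size*
$$O\big(\varepsilon^{-2}(dk\log n+\log(1/\lambda))\big),$$
*which is a $(k,\varepsilon)$-coreset of $P$ with probability at least $1-\lambda$. The set $\mathcal S$ has the same total weight as $P$, and has integer weights if $P$ does.*

*Proof.* Since $N^{4k(d+2)}\le K$, Lemma 4.2 gives $(*)$. The rest of the proof of Theorem 3.4 applies unchanged, with $O(d)$ time per distance. □

*Remark 1.* The dependence on $n$ can be removed by letting $L$ depend on the current number of points, in the spirit of iterative size reduction [3]. This is not needed for Chen's theorems.

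Analyze a round on $N$ points with $L_N=\ln(2N^{4k(d+2)+2}/\lambda)$. By Lemma 4.2 it fails with probability at most $\lambda/N^2$. The values of $N$ are distinct and at least $2$, so these probabilities sum to less than $\lambda$.

Since $L_N/\sqrt N$ decreases for $N\ge8$, a successful round with $N>s\ge8$ has error at most $15\sqrt{L_s/s}\,(s/N)^{1/4}$. The errors therefore still sum to $O(\sqrt{L_s/s})$. This is at most $\varepsilon/2$ for a suitable stopping size
$$s=O\big(\varepsilon^{-2}(dk\log(dk/\varepsilon)+\log(1/\lambda))\big).$$

## 5. Conclusions

Earlier proofs compute an approximate solution in order to learn how far points may be moved. Claim 3.2 shows that the pigeonhole principle supplies this information inside arbitrary blocks of $6k$ points, for all center sets at once.

The approximation and streaming algorithms in section 6 of [4] use the coreset only through its guarantee, size, weights, and construction time. Theorems 3.4 and 4.3 can therefore be substituted there.

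Our analysis does not give the dimension-free Euclidean bounds that are now known to be tight up to logarithmic factors [12, 18]. It would be interesting to know whether greedy pairing attains them as well.
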